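# A Short Proof of Strong Convergence for the Hybrid Inertial Contraction Algorithm in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh's hybrid inertial contraction algorithm solves a strongly monotone, Lipschitz continuous variational inequality over the fixed point set of a nonexpansive mapping. We give a short, self-contained proof of its strong convergence under the original solvability and parameter assumptions. At every step that fails to reduce the distance to the solution by a prescribed factor, a single inequality holds, and it forces those steps to approach the solution. The proof needs no auxiliary lemma on real sequences and no preliminary bound on the iterates, and it handles inertia by one triangle inequality. We also record the consequence for minimizing the sum of two convex functions, one of which has a cocoercive gradient.

**Keywords** Variational inequality · Nonexpansive mapping · Inertial method · Strong convergence

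**Mathematics Subject Classification (2020)** 47H09 · 47J20 · 47J25 · 90C25

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $F:\mathcal H\to\mathcal H$ is strongly monotone and Lipschitz continuous, and $S:\mathcal H\to\mathcal H$ is nonexpansive, with fixed point set $\mathrm{Fix}(S)$. The problem $\mathrm{VIF}(F,S)$ asks for a point $x^*\in\mathrm{Fix}(S)$ with

$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in \mathrm{Fix}(S).$$

Classical methods for problems of this kind include Halpern's iteration [6], Moudafi's viscosity method [9] and Yamada's hybrid steepest descent method [14]. Anh [1] proposed an inertial method, recalled below as Algorithm 3.1. He proved that it converges strongly when the problem is solvable and the parameters satisfy (3.1).

The proof in [1] has three stages. It first bounds all the iterates by induction. It then derives a second recursion, for the squared distance to the solution, with the inertial terms expanded. Finally, it verifies the subsequence hypothesis of a lemma quoted from Saejung and Yotkaew [11, Lemma 2.6]. That lemma combines the two-case argument of Maingé [8] with Xu's recursion lemma [13].

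The proofs of neighbouring results rely on similar tools. For an inertial Halpern–Mann method, Tan, Zhou and Li [12] go through the same three stages, with a sequence lemma of the type due to He and Yang [7]. Aoyama and Toyoda [2] prove boundedness and then use versions of both Maingé's and Xu's lemmas. The recent finite-dimensional analysis of Barros et al. [3, Lemma 3.1] uses another sequence lemma, proved by examining upward crossings.

Our aim is to prove the full theorem of [1] without the boundedness stage, the inertial expansion or a sequence lemma. We compare the new iterate $x^{k+1}$ with the extrapolated point $w^k$ from which it is computed, and single out the indices with

$$\|x^{k+1}-x^*\|>(1-\alpha_k)\|w^k-x^*\|,$$

where $\{\alpha_k\}$ is explicit and not summable. Along these indices one inequality, (3.5), yields in turn boundedness, a vanishing fixed point residual and convergence to $x^*$. The other steps contract by definition. Apart from inner product algebra, the only fact about Hilbert spaces that the proof uses is that bounded sequences have weakly convergent subsequences.

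Several ingredients are known. Examining the indices where descent fails is the idea behind Maingé's method [8], and estimate (3.4) is essentially in [1]. Dividing a residual term by the step size is a familiar device for Halpern-type methods. The closing product estimate is the one underlying Xu's lemma [13]. What we add is the above choice of indices, which makes the remaining machinery unnecessary.

Section 2 fixes terminology and proves one classical fact. Section 3 states the algorithm and proves the theorem. Section 4 treats convex minimization.

## 2 Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. A mapping $T:\mathcal H\to\mathcal H$ is called

- *$\beta$-strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$;
- *$L$-Lipschitz continuous* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y$;
- *nonexpansive* if the latter holds with $L=1$.

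Expanding the inner products gives, for $x,y\in\mathcal H$ and $t\in\mathbb R$,

$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$

The next statement is a form of Browder's demiclosedness principle [5] (see also Opial [10]). We include the standard proof.

**Lemma 2.1** *Let $S$ be nonexpansive, and let $u\in\mathcal H$ satisfy $\langle u,p\rangle\ge0$ for all $p\in\mathrm{Fix}(S)$. If $\{y^n\}$ is bounded and $y^n-Sy^n\to0$, then $\liminf_n\langle u,y^n\rangle\ge0$.*

*Proof* Pass to a subsequence along which $\langle u,y^n\rangle$ tends to its lower limit and $y^n\rightharpoonup p$. Since $\|y^n-Sp\|\le\|y^n-Sy^n\|+\|y^n-p\|$, we have

$$\|p-Sp\|^2=\|y^n-Sp\|^2-\|y^n-p\|^2-2\langle y^n-p,\,p-Sp\rangle\le o(1).$$

Hence $Sp=p$, and the lower limit equals $\langle u,p\rangle\ge0$. □

## 3 Algorithm and Its Convergence

The assumptions and the algorithm are those of [1].

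- $(A_1)$ $F$ is $\beta$-strongly monotone and $L$-Lipschitz continuous, with $\beta,L>0$.
- $(A_2)$ $S$ is nonexpansive.
- $(A_3)$ $\mathrm{VIF}(F,S)$ has a solution.
- $(A_4)$ There are constants $c_1,c_2,\eta$ and $a\in(0,1)$ such that the positive parameters $\beta_k,\gamma_k,\tau_k,\lambda_k,\mu_k$ satisfy

$$\begin{cases}
0<c_1\le\beta_k\le c_2<1,\qquad \mu_k\le\eta,\\
\gamma_k<1,\qquad\gamma_k\to0,\qquad\sum_k\gamma_k=\infty,\qquad\tau_k/\gamma_k\to0,\\
\lambda_k\in\left(\frac{\beta}{L^2},\frac{2\beta}{L^2}\right),\qquad\sqrt{1-2\lambda_k\beta+\lambda_k^2L^2}<1-a.
\end{cases}\tag{3.1}$$

**Algorithm 3.1** (Hybrid inertial contraction algorithm [1]) Choose $x^0,x^1\in\mathcal H$. For $k=1,2,\dots$, perform the following steps.

*Step 1.* Put $\theta_k=\min\{\mu_k,\ \tau_k/\|x^k-x^{k-1}\|\}$ if $x^k\ne x^{k-1}$, and $\theta_k=\mu_k$ otherwise.

*Step 2.* Put

$$\begin{cases}
w^k=x^k+\theta_k(x^k-x^{k-1}),\\
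z^k=(1-\gamma_k)Sw^k+\gamma_k\left[w^k-\lambda_kF(w^k)\right],\\
x^{k+1}=(1-\beta_k)Sw^k+\beta_kSz^k.
\end{cases}\tag{3.2}$$

**Theorem 3.2** ([1, Theorem 3.2]) *Under $(A_1)$–$(A_4)$, the problem $\mathrm{VIF}(F,S)$ has exactly one solution $x^*$, and the sequence $\{x^k\}$ of Algorithm 3.1 converges strongly to $x^*$.*

*Proof* Let $x^*$ be any solution. It suffices to show that $x^k\to x^*$, since uniqueness of limits then gives uniqueness of the solution. Replacing $S$ by $S(\cdot+x^*)-x^*$ and $F$ by $F(\cdot+x^*)$, and subtracting $x^*$ from all iterates, we may assume $x^*=0$. Put $u=F(0)$. Then $\|Sx\|\le\|x\|$ for all $x$, and $\langle u,p\rangle\ge0$ for all $p\in\mathrm{Fix}(S)$.

**One step.** By $(A_1)$ and (3.1),

$$\|w^k-\lambda_k(F(w^k)-u)\|^2\le(1-2\lambda_k\beta+\lambda_k^2L^2)\|w^k\|^2\le(1-a)^2\|w^k\|^2.$$

The definition of $z^k$ therefore gives

$$\|z^k+\gamma_k\lambda_ku\|\le(1-\gamma_k)\|w^k\|+\gamma_k(1-a)\|w^k\|=(1-a\gamma_k)\|w^k\|.\tag{3.3}$$

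Squaring yields $\|z^k\|^2\le(1-a\gamma_k)\|w^k\|^2-2\gamma_k\lambda_k\langle u,z^k\rangle$. Hence, by (2.1),

$$\|x^{k+1}\|^2\le(1-a\beta_k\gamma_k)\|w^k\|^2-2\beta_k\gamma_k\lambda_k\langle u,z^k\rangle-\beta_k(1-\beta_k)\|Sw^k-Sz^k\|^2.\tag{3.4}$$

**Steps that do not contract.** Put $\alpha_k=a\beta_k\gamma_k/4\in(0,1)$ and

$$K=\{k:\ \|x^{k+1}\|>(1-\alpha_k)\|w^k\|\}.$$

For $k\in K$ we have $\|x^{k+1}\|^2\ge(1-2\alpha_k)\|w^k\|^2$. Inserting this in (3.4) and dividing by $\beta_k\gamma_k$ gives

$$\frac a2\|w^k\|^2+\frac{1-\beta_k}{\gamma_k}\|Sw^k-Sz^k\|^2\le-2\lambda_k\langle u,z^k\rangle\qquad(k\in K).\tag{3.5}$$

Suppose that $K$ is infinite, and let $k\to\infty$ within $K$. Put $b=\sup_k\lambda_k\|u\|<\infty$, so that $\|z^k\|\le\|w^k\|+b\gamma_k$ by (3.3). We use (3.5) three times.

1. It gives $\frac a2\|w^k\|^2\le2b(\|w^k\|+b)$. So $w^k$, $z^k$ and the right side of (3.5) are bounded.
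2. Since $\gamma_k/(1-\beta_k)\to0$, it then gives $Sw^k-Sz^k\to0$. Also $z^k-Sw^k=\gamma_k[w^k-\lambda_kF(w^k)-Sw^k]\to0$, because the bracket is bounded. Thus $z^k-Sz^k\to0$.
3. By Lemma 2.1 and the boundedness of $\lambda_k>0$, its right side has upper limit at most $0$. So $w^k\to0$, and hence $z^k\to0$.

As $\|x^{k+1}\|\le\max\{\|w^k\|,\|z^k\|\}$, we conclude that $x^{k+1}\to0$ along $K$.

**Conclusion.** Fix $\delta>0$. Whether $K$ is finite or infinite, all large $k\in K$ satisfy $\|x^{k+1}\|\le\delta$. For all large $k\notin K$, Step 1 and (3.1) give $\|w^k-x^k\|\le\tau_k\le\alpha_k\delta$, so

$$\|x^{k+1}\|\le(1-\alpha_k)\|w^k\|\le(1-\alpha_k)\|x^k\|+\alpha_k\delta.$$

Thus $d_k=\max\{\|x^k\|-\delta,0\}$ satisfies $d_{k+1}\le(1-\alpha_k)d_k\le e^{-\alpha_k}d_k$ for all large $k$. Since $\sum_k\alpha_k=\infty$, we get $d_k\to0$, that is, $\limsup_k\|x^k\|\le\delta$. As $\delta$ was arbitrary, $x^k\to0$. □

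**Remark 3.3** The proof does not use the bounds $\mu_k\le\eta$ and $\lambda_k>\beta/L^2$. Of the first two lines of (3.1), it uses only the consequences

$$\beta_k,\gamma_k\in(0,1),\qquad\sum_k\beta_k\gamma_k=\infty,\qquad\frac{\gamma_k}{1-\beta_k}\to0,\qquad\frac{\tau_k}{\beta_k\gamma_k}\to0.$$

These may therefore replace those two lines, which allows $\beta_k$ to approach $0$ or $1$. Moreover, $w^k$ may be any point with $\|w^k-x^k\|\le\tau_k$.

## 4 Application to Convex Problems

As in [1], the theorem applies to the problem

$$\min_{x\in\mathcal H}\{f(x)+g(x)\}\tag{4.1}$$

under the following assumptions.

- $(B_1)$ $f:\mathcal H\to\mathbb R$ is convex and differentiable, and there is $\mathcal L>0$ with $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\mathcal L\|\nabla f(x)-\nabla f(y)\|^2$ for all $x,y$.
- $(B_2)$ $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
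- $(B_3)$ The set $\Omega$ of minimizers of (4.1) is nonempty.
- $(B_4)$ $F$ satisfies $(A_1)$.

For $\varepsilon>0$, let $\mathrm{prox}_{\varepsilon g}(y)$ be the minimizer of $\varepsilon g+\frac12\|\cdot-y\|^2$. Let $Pr_\Omega$ be the metric projection onto the closed convex set $\Omega$. We use the following standard facts [4]. Both mappings are nonexpansive, and $\mathrm{Fix}(\mathrm{prox}_{\varepsilon g}\circ(I-\varepsilon\nabla f))=\Omega$. For any $t>0$, a point $x$ solves the variational inequality for $F$ on $\Omega$ if and only if $x=Pr_\Omega[x-tF(x)]$.

**Algorithm 4.1** Choose $\varepsilon\in(0,2\mathcal L]$ and run Algorithm 3.1 with $S=\mathrm{prox}_{\varepsilon g}\circ(I-\varepsilon\nabla f)$.

**Theorem 4.2** *Under $(B_1)$–$(B_4)$ and $(A_4)$, with $0<\varepsilon\le2\mathcal L$, the sequence of Algorithm 4.1 converges strongly to a point $x^*\in\Omega$ satisfying $x^*=Pr_\Omega[x^*-\varepsilon F(x^*)]$.*

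*Proof* By $(B_1)$ and the nonexpansiveness of $\mathrm{prox}_{\varepsilon g}$,

$$\|Sx-Sy\|^2\le\|x-y\|^2-\varepsilon(2\mathcal L-\varepsilon)\|\nabla f(x)-\nabla f(y)\|^2,$$

so $(A_2)$ holds. The mapping $Pr_\Omega\circ(I-\lambda_1F)$ is $(1-a)$-Lipschitz continuous, so it has a fixed point by Banach's theorem. This gives $(A_3)$, and Theorem 3.2 applies. □

**Remark 4.3** The step range printed in [1, Theorem 4.2] is $(0,2/\mathcal L)$. That is the usual range when $\mathcal L$ is a Lipschitz constant of $\nabla f$, but under $(B_1)$ it does not ensure that $S$ is nonexpansive. For example, $\mathcal H=\mathbb R$, $f(x)=x^2$, $g=0$, $\mathcal L=1/2$ and $\varepsilon=3$ give $S=-5I$. We have therefore used $(0,2\mathcal L]$. This does not affect Theorem 3.2.
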